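# A deterministic truthful polylogarithmic approximation for auctions with bounded bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study combinatorial auctions with $n$ bidders and $m$ items in which each bidder can win at most $t$ items and has an arbitrary private integer value for each such bundle. Parekh and Pritchard used hypergraph matching to obtain a randomized $t$-approximate mechanism that is truthful in expectation. For deterministic truthful polynomial-time mechanisms, no ratio of the form $m^{1-\varepsilon}$ appears to have been known, even for $t=2$. For every fixed $t$ we give a deterministic truthful polynomial-time mechanism with ratio $O(\log^5(nm))$. It uses one copy of each item and makes no assumption on the range of values or the size of the market. The constants, including the degree of the running time, depend on $t$ and are very large.

## 1 Introduction

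An auction in which nobody wins more than $t$ items is a matching problem in a hypergraph whose edges have at most $t+1$ vertices: one bidder and the items of one bundle. Without incentives, the greedy algorithm is a $(t+1)$-approximation. Parekh and Pritchard [17] asked which truthful mechanisms exist in this setting, and found one that is truthful in expectation. We consider the strictest form of their question, in which the mechanism may not toss coins.

**Problem definition.** Fix $t$ and put $k=t+1$. A *bundle* is a nonempty set of at most $t$ items. Bidder $i$ reports an integer $v_i(S)\ge0$ for each bundle $S$, and receives one bundle or nothing. Allocated bundles must be disjoint. Utility is value minus payment, and OPT is the maximum total value of an allocation.

A mechanism is *truthful* if honest reporting maximizes each bidder's utility, whatever the others report. We ensure this in the standard way: each bidder gets a best option from a *menu* of priced bundles computed from the other bids alone. Every menu includes the option of getting and paying nothing.

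Write $y_i=\max_S v_i(S)$ and $y_{\max}=\max_i y_i$. Bidders are *ranked* by $y_i$, with ties going to the smaller index. Ties among bundles are broken by a fixed order. By padding, we assume $n\ge9$ and $m\ge2$. All norms are $\ell_1$, and all constants depend only on $t$.

**Our technique.** Selling bundles one bidder at a time at a well-chosen common price loses only a logarithmic factor. Randomized mechanisms guess this price or learn it from a sample [7]. A deterministic mechanism must infer it from the bidders whom it wants to serve.

We let many markets run side by side on disjoint parts of the hypergraph, splitting them repeatedly so that each split fixes one digit of the logarithm of the price. A split uses rounded summaries of the bids in several groups. Each group's rounding thresholds are chosen by other groups, and a tournament guarantees that in all but three groups no single member can change the rounded summary.

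This fails when a few bidders hold much of the value, so we also sell one bundle to one of the eight highest-ranked bidders. The difficulty is that the intended buyer may prefer a nearly worthless bargain in one of the markets. We arrange that whenever this happens, either another high bidder buys in his place or the markets produce enough welfare.

**Our results.** We prove the following.

**Theorem 1.** *For every fixed $t$, there is a deterministic, truthful, polynomial-time mechanism for auctions with bundles of size at most $t$ and integer values whose welfare is at least $\mathrm{OPT}/O(\log^5(nm))$. Payments are nonnegative and never exceed the reported value received.*

Section 5 extends this to items with arbitrary supplies. We do not obtain a constant ratio, and whether one is possible remains open.

**Related work.** The mechanism of [17] combines iterated packing with the framework of Lavi and Swamy [14]. Without incentives, the best polynomial-time ratio for weighted $k$-set packing is $(1/4+o(1))k$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [10]. Krysta and Vöcking [12] gave a randomized universally truthful mechanism with logarithmic ratio for bounded bundles.

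Good deterministic mechanisms are known for single-minded bidders [15] and for items in multiple copies [3]. For general bids on single copies, the best deterministic ratio we know is $O(m/\log m)$, due to Qiu and Weinberg [18], improving on [11]. These mechanisms are VCG-based; see [19] for a recent discussion of the lack of alternatives. Borodin and Lucier [4] showed that truthful greedy priority algorithms cannot achieve a sublinear ratio even for $t=2$.

Several of our ingredients have precedents:

- Hat-guessing arguments were used to derandomize digital-goods auctions [1].
- Rounding a statistic so that bidders agree on it is due to Goldberg and Hartline [9].
- Our selectors resemble list-replicable algorithms [6] and private interior-point algorithms [5].
- Entropy regularization is a standard way to stabilize matchings [13].
- Lemma 4 is in the spirit of the analysis of $t$-interval graphs [2].
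- Our reservations are representative families [16].

## 2 Stable summaries of the bid hypergraph

List the bidders and then the items, and identify this vertex set $V$ with $\{1,\dots,n+m\}$. Let $g\ge2$ be an integer constant, fixed in Section 3.

A *market of depth $d$* is a pair $(U,J)$, where $U\subseteq V$ and $J$ is a residue class of nonnegative integers modulo $g^d$. The class $J$ splits into $g$ classes $J_\beta$ modulo $g^{d+1}$, and we call $\beta$ the *digit* of $j\in J_\beta$. The *root* is $(V,\mathbb Z_{\ge0})$.

Fix a market and a set $D$ of its bidders. Let $H_j(D)$ be the hypergraph with an edge $\{i\}\cup S$ whenever $i\in D$, $S\subseteq U$ and $v_i(S)\ge2^j$. Let $\nu_j(D)$ be its fractional matching number, and put
$$\Phi(D)=\sum_{j\in J}2^j\nu_j(D).$$
The *value* of the market is $\Phi$ of the set of all its bidders. The root has value at least OPT, since $\sum_{2^j\le v}2^j\ge v$ for integers $v\ge 0$. Also,
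$$\Phi(D)\le\Phi(D+i)\le\Phi(D)+2y_i. \tag{1}$$
Put $M=nm^t$ and $L=\lceil\ln M\rceil+2$.

**Lemma 1.** *In polynomial time one can compute fractional matchings $x^j$, each depending only on $H_j(D)$, such that the measure $\mu(D)$ giving mass $2^jx^j_e$ to $(e,j)$, for $j\in J$, satisfies*
$$\Phi(D)/4\le\|\mu(D)\|\le\Phi(D).$$
*If all values in $D$ are at most $y$, then $\|\mu(D)-\mu(D-i)\|\le10\sqrt{Ly\Phi(D)}$ for $i\in D$.*

*Proof.* Fix $j$ such that $H_j(D)$ has an edge, so that $\nu=\nu_j(D)\ge1$. Maximize
$$f(x)=L\|x\|+\sum_e x_e\ln(1/x_e)$$
over fractional matchings, to within an additive $1$. A fixed deterministic LP solver does this after piecewise linear approximation.

There are at most $M$ edges, so the entropy term lies between $0$ and $\|x\|\ln M+1$. Hence $L\nu-1\le2L\|x^j\|+1$, which gives $\|x^j\|\ge\nu/4$.

Let $x^*$ be an exact maximizer and let $z$ be feasible. The second derivative of $-s\ln s$ is $-1/s$. Comparing $f(x^*)$ with $f((x^*+z)/2)$ therefore gives
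$$f(x^*)-f(z)\ \ge\ \sum_e\frac{(x^*_e-z_e)^2}{4(x^*_e+z_e)}\ \ge\ \frac{\|x^*-z\|^2}{8\nu}.$$
Deleting the edges at $i$ from $x^*$ reduces $f$ by at most $2L$. So the outputs for $D$ and $D-i$ are within $1$ and $2L+1$ of the optimum, and their distance is at most $7\sqrt{L\nu}$. Multiply by $2^j$, sum over $2^j\le y$, and apply Cauchy–Schwarz. ∎

When $\Phi(D)>0$, let $\sigma(D)=\mu(D)/\|\mu(D)\|$. The *load* of a vertex under a distribution is the probability that the random edge contains it. Loads under $\sigma(D)$ are at most $8y/\Phi(D)$.

A *selector* is a polynomial-time map from distributions $\sigma$ to explicit distributions $Q_\sigma$ of constant support size, such that
$$\|Q_\sigma-Q_{\sigma'}\|=O(L)\,\|\sigma-\sigma'\|.$$
Its *outputs* are the elements of the support. We describe selectors as random experiments, but only ever compute their output probabilities.

**Lemma 2.** *For rational constants $0\le a<b\le1$, there is a selector that maps a distribution on $V$ with distribution function $F$ to integers $c$ satisfying $F(c)>a$ and $F(c-1)<b$.*

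*Proof.* Keep only the mass between quantiles $a$ and $b$, and normalize it to a distribution $\sigma$. This operation is $O(1)$-Lipschitz, because adding mass $\epsilon$ to a measure changes its first $a$ (or $b$) units by at most $2\epsilon$. It suffices to output points between the extremes of the support of $\sigma$.

For $0\le h\le\lceil\log_2|V|\rceil$, let $p_h$ be the largest mass of $2^h$ consecutive integers. Round
$$\sum_h\min\{1,(3-4p_h)_+\}$$
up or down without bias, and call the result $h$. The law of $h$ is $O(L)$-Lipschitz. Since $(p_h)$ is nondecreasing, we have $p_h>1/2$, and either $h=0$ or $p_{h-1}<3/4$.

Put $s=\max\{1,2^{h-1}\}$. Output a multiple $c$ of $s$ with probability proportional to
$$\min\{\sigma(\le c),\sigma(\ge c)\}\cdot\big(\sigma[c-3s,c+3s]-\tfrac14\big)_+ .$$
At most 28 of these weights are positive, and each is $O(1)$-Lipschitz. It remains to bound their sum from below.

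Let $c_0$ be a median. If $h=0$, then $c_0$ has weight at least $1/8$. Otherwise, the integers with both tails at least $1/8$ form an interval around $c_0$ of mass above $3/4$. It has more than $s$ elements, so it contains a multiple $c$ of $s$ within distance $s$ of $c_0$. Some $2s$ consecutive integers have mass above $1/2$. They include $c_0$, and so lie in $[c-3s,c+3s]$. Thus $c$ has weight at least $1/32$. ∎

Put $r=1000(t+15)$. A *frame* is a sequence $(I_1,\dots,I_r)$ of intervals of bidders, called *windows*. A *box* is a union of at most $k$ intervals of $V$. Write $\sigma[B]$ for the probability that the random edge lies in $B$, and $\sigma[B,\beta]$ for the probability that it does so and the digit is $\beta$.

A *$\zeta$-sketch* of $\sigma$ is a distribution $z$ on pairs (nonempty set of at most $k$ vertices, digit) that has loads at most $\zeta$ and satisfies
$$\sum_\beta\big|z[B,\beta]-\sigma[B,\beta]\big|\le\zeta\quad\text{for every box }B.$$

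**Lemma 3.** *Let $\sigma$ be a distribution on pairs $(e,j)$, and let $F$ be the distribution function of the bidder in $e$.*

*(i) There is a selector of frames such that, if loads are at most $1/(4r)$, then in every output the window $I_w$ has mass at least $1/(4r)$, and $(w-1)/r<F(i)<w/r$ for all $i\in I_w$.*

*(ii) For every constant $0<\zeta\le1$, there is a selector whose outputs are $\zeta$-sketches whenever loads are at most $\zeta/(4k)$.*

In particular, windows with different indices are disjoint, even if they come from different outputs.

*Proof.* (i) Apply Lemma 2 independently to each endpoint. For $I_w$ use the quantile ranges $(\frac{4w-4}{4r},\frac{4w-3}{4r})$ and $(\frac{4w-2}{4r},\frac{4w-1}{4r})$.

(ii) Let $q=\lceil8k^2/\zeta\rceil$. Apply Lemma 2 to the law of a uniformly random vertex of $e$, once for each range $(\frac{s-1}q,\frac sq)$. The chosen points and the gaps they leave partition $V$ into at most $2q+1$ cells. The edge meets any one cell with probability at most $\zeta/(4k)$.

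Move every vertex to the first vertex of its cell, and replace $j$ by its digit. A box splits at most $2k$ cells, so this causes error at most $\zeta/2$. At most $A=g(2q+1)^k$ masses remain. Round each one, independently and without bias, to a multiple of $1/\lceil4A/\zeta\rceil$, and normalize. This causes error at most $\zeta/2$. Given the cells, this last step has constant support and is $O(1)$-Lipschitz. ∎

**Lemma 4.** *For each $0<\eta\le1$ there is $0<\eta'\le\eta$, depending only on $\eta$ and $k$, with the following property. Given distributions $z,z'$ on edges of size at most $k$ with loads at most $\eta'$, one can find in polynomial time two families, each of at most $1/\eta'$ boxes, such that:*

- *all the boxes are pairwise disjoint;*
- *each box of the first family has $z$-mass at least $\eta'$, and every box of $z$-mass at least $\eta$ contains one of them;*
- *the same holds for the second family and $z'$.*

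*Proof.* If loads are at most $\xi/4$, a greedy scan partitions $V$ into at most $4k/\xi+1$ intervals, each met with probability at most $\xi$ under both distributions.

Take such a *coarse* partition with $\xi=\eta/(4k)$. Every box of mass at least $\eta$ contains a box of mass at least $\eta/2$ made of coarse cells. Let the constant $A$ bound the number of boxes made of coarse cells. Refine the partition by one with $\xi=\eta/(16kA^2)$, and let the constant $q$ bound the number of *fine* cells.

For each coarse box of $z$-mass at least $\eta/2$, draw an edge from $z$ conditioned to lie in that box, and take the union of the fine cells it meets. Do the same for $z'$, with all draws independent.

There are at most $2A$ draws. Two of them intersect with probability at most $2k\xi/\eta$, so all are disjoint with probability at least $3/4$. A draw gives a box of mass below $\eta'$ with probability at most $2q^k\eta'/\eta$. Hence the families exist if $\eta'$ is small enough. Exhaustive search finds the first valid pair of families in polynomial time. ∎

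## 3 Iterated splitting into disjoint markets

**Rounding a selector.** Let $Q$ have support size at most $\ell$, and let $0<\tau<1/\ell$. Define $Q\langle\tau\rangle$ to be the first output, in a fixed order, whose probability exceeds $\tau$. The *margin* $\operatorname{mar}(Q,\tau)$ is the distance from $\tau$ to the set consisting of $0$ and the probabilities of $Q$. We repeatedly use the following fact.

(★) If $\|Q-Q'\|\le\delta$, their margins at $\tau$ differ by at most $\delta$. If either margin exceeds $\delta$, then $Q\langle\tau\rangle=Q'\langle\tau\rangle$.

**Selecting the constants.** The order of the following choices matters.

1. Let $\ell_1$ bound the support size of the frame selector. Put $\gamma=1/(12\ell_1(\ell_1+2))$ and $O=\{12\gamma s:1\le s\le\ell_1+1\}$. For every output distribution, some threshold in $O$ has margin at least $6\gamma$.

2. A *claim* is a triple $\pi=(o,w,A)$ with $o\in O$, $w\in[r]$ and $A\subseteq O$. Order the claims. Number the unordered pairs of distinct claims $1,\dots,N$, and give every pair $(\pi,\pi)$ the number $N+1$.

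3. Put $\eta_0=1$. For $1\le s\le N+1$, *stage $s$* means Lemma 4 with parameter $\eta_{s-1}/2$, and $2\eta_s$ denotes the resulting $\eta'$. Put $\eta=\eta_{N+1}$, $g=\lceil160r/\eta\rceil$ and $\zeta=\eta/g$. Let $\ell_2$ bound the support size of the $\zeta$-sketch selector.

4. Erdős [8] proved that for every $D$ there is a finite tournament in which, for every set of at most $D$ vertices, some vertex beats all its members. Fix one with $D=r|O|\ell_2$. Let $\operatorname{dom}(X)$ be the first vertex beating all of $X$.

5. If this tournament has $T$ vertices, put $\gamma'=1/(4\ell_2(T+1))$ and identify its vertices with the thresholds $4\gamma',8\gamma',\dots,4T\gamma'$. For a distribution $Q$ of sketches, let $\operatorname{Bad}(Q)$ be the set of these thresholds with margin below $2\gamma'$. It has at most $\ell_2$ elements.

6. Put $\delta=\frac12\min\{\gamma,\gamma',10^{-6}/r\}$ and $\kappa=\lceil8t(1+r\ell_1\ell_2/\eta)\rceil$. Finally, put $\Lambda=CL^3$ for a sufficiently large constant $C$.

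**Views.** Fix a market $(U,J)$. For an interval $I$ of bidders, obtain $D_i(I)$ from $I\cap U$ by removing $i$ and then the seven highest-ranked remaining bidders (all of them, if fewer remain). Write $D_i=D_i([n])$ and $\Phi_i=\Phi(D_i)$. We allow $i=0$, which is not a bidder, and call this the *neutral view*. Note that $D_i(I)$ is $I\cap D_i$ with at most seven bidders removed.

The market is *rich for $i$* if $\Phi_i>0$ and $\Phi_i\ge\Lambda y_h$ for all $h\in D_i$. Let $P_i$ be the frame selector applied to $\sigma(D_i)$, and let $Q_i(I)$ be the sketch selector applied to $\sigma(D_i(I))$. None of these objects depends on $v_i$.

**Lemma 5.** *Let the market be rich for $i$, and let $I$ be a window of an output of $P_i$. Then $\Phi(D_i(I))\ge\Phi_i/(20r)$, and the load conditions of Lemma 3 hold for $P_i$ and $Q_i(I)$. If the market is also rich for $h$, then*
$$\|\sigma(D_i)-\sigma(D_h)\|,\quad\|P_i-P_h\|,\quad\|Q_i(I)-Q_h(I)\|\ \le\ \delta.$$
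*Moreover, $Q_i(I)=Q_h(I)$ if $I$ contains neither $i$ nor $h$.*

*Proof.* Loads under $\sigma(D_i)$ are at most $8/\Lambda$, so Lemma 3(i) applies. Restricting $\mu(D_i)$ to the bidders of $I$ shows that $\Phi(I\cap D_i)\ge\Phi_i/(16r)$. By (1), removing seven bidders costs at most $14\Phi_i/\Lambda$. This proves the first bound, and shows that loads under $\sigma(D_i(I))$ are at most $160r/\Lambda$.

Let $y$ be the largest value in $D_i\cup D_h$. Each of the two sets misses at most eight bidders of their union. Hence $\Lambda y\le\max\{\Phi_i,\Phi_h\}\le\Phi_i+16y$, and $y\le2\Phi_i/\Lambda$.

The sets $D_i(I)$ and $D_h(I)$ likewise miss at most eight bidders of their union. By Lemma 1, corresponding measures in the two views differ by $O(\Phi_i\sqrt{L/\Lambda})$, while their masses are $\Omega(\Phi_i)$. After normalizing and applying a selector, the distance is $O(\sqrt{L^3/\Lambda})\le\delta$.

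The last assertion holds because then $D_i(I)=D_h(I)$. ∎

**One split.** In the view of $i$, let $I_i(o,w)$ be window $w$ of the frame $P_i\langle o\rangle$. For claims $\pi=(o,w,A)$ and $\pi'=(o',w',A')$, possibly equal, put
$$\tau_i(\pi,\pi')=\operatorname{dom}\Big(\bigcup_{p\in A\cup A'}\ \bigcup_{x\notin\{w,w'\}}\operatorname{Bad}\big(Q_i(I_i(p,x))\big)\Big).$$
Round $Q_i(I_i(o,w))$ and $Q_i(I_i(o',w'))$ at this threshold. Apply the stage numbered by the pair to the two sketches, taken in the order of the claims. Let $\mathcal B_i(\pi|\pi')$ be the family belonging to $\pi$; if $\pi=\pi'$, take the first family.

A claim $(o,w,A)$ is *active* for $i$ if $P_i$ has margin at least $5\gamma$ at $o$ and at least $2\gamma$ throughout $A$. It is *visible* if these margins are at least $4\gamma$ and $\gamma$, respectively.

> **Algorithm 1** The children of $(U,J)$ accepted by a bidder $i\in U$
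>
> If the market is not rich for $i$, accept nothing. Otherwise, do the following for each active claim $\pi=(o,w,A)$ and each $B\in\mathcal B_i(\pi|\pi)$, with $I=I_i(o,w)$.
>
> 1. Check that $i\in I\cap B$.
> 2. For each visible $\pi'$, including $\pi$, check that $\operatorname{mar}(Q_i(I),\tau_i(\pi,\pi'))\ge\gamma'$.
> 3. For each visible $\pi'\ne\pi$, check that $B$ lies in a member of $\mathcal B_i(\pi|\pi')$.
> 4. Let $z=Q_i(I)\langle\tau_i(\pi,\pi)\rangle$, and let $\beta$ be the first digit maximizing $z[B,\beta]$.
> 5. If all checks pass, accept $(U',J_\beta)$, where $U'$ is $U\cap B$ without the bidders outside $I$.

**Lemma 6.** *Any two accepted children of a market are identical or vertex-disjoint. In particular, each bidder accepts at most one.*

*Proof.* Suppose $i$ accepts through $\pi=(o,w,A)$ and $h$ accepts through $\pi'=(o',w',A')$, where possibly $i=h$. By Lemma 5 and (★), both claims are visible to both bidders, and the two bidders obtain the same frame at every threshold in $\{o,o'\}\cup A\cup A'$.

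By Lemma 3(i), the windows of these frames with index outside $\{w,w'\}$ contain neither $i$ nor $h$. Hence $\tau_i(\pi,\pi')=\tau_h(\pi,\pi')$. By Step 2 for $i$, both bidders obtain the same sketch for $\pi$. By Step 2 for $h$, they obtain the same sketch for $\pi'$. They therefore compute the same families.

If $\pi\ne\pi'$, Step 3 places their boxes inside disjoint boxes. If $\pi=\pi'$, their boxes belong to one disjoint family, and equal boxes give equal children. ∎

**Lemma 7.** *Suppose a market has value $\Phi\ge2\Lambda y_{\max}>0$. Then it is rich in every view. Moreover, some output of $P_0$ has the following property: for all but three of its windows $I$, there is a child of value at least $\Phi/g^2$ whose bidders all lie in $I$ and all accept it.*

*Proof.* Richness follows from $\Phi_i\ge\Phi-16y_{\max}\ge\Phi/2$.

Choose $o^*\in O$ at which $P_0$ has margin at least $6\gamma$. Let $A^*$ be the set of thresholds in $O$ with margin at least $3\gamma$, and put $\pi_w=(o^*,w,A^*)$. Each $\pi_w$ is active for every bidder. If $(o',w',A')$ is visible for some bidder, then $o'\in A^*$.

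Call $w$ *spoiled* if, for some claim $\pi'=(o',w',A')$,
$$\tau_0(\pi_w,\pi')\in X_w:=\bigcup_{p\in A^*}\operatorname{Bad}\big(Q_0(I_0(p,w))\big).$$
For each spoiled $w$ fix one such claim. Call its threshold $\tau_w$, and call $w'$ the *partner* of $w$.

If $w\ne x$ are spoiled and neither is the other's partner, then $\tau_w$ beats $\tau_x\in X_x$ and $\tau_x$ beats $\tau_w\in X_w$. This is impossible in a tournament. So the number $s$ of spoiled indices satisfies $\binom s2\le s$, that is, $s\le3$.

Let $w$ be unspoiled, and put $I=I_0(o^*,w)$. Take a bidder $i\in I$ and a claim $\pi'=(o',w',A')$ visible for $i$. The relevant frames agree in views $i$ and $0$, and windows with index other than $w$ do not contain $i$. So $\tau_i(\pi_w,\pi')=\tau_0(\pi_w,\pi')$.

This threshold lies outside $X_w$. Hence Step 2 passes, and the sketch for $\pi_w$ is the same in both views. So is the sketch for $\pi'$: if $w'=w$ this follows from $o'\in A^*$, and otherwise its window does not contain $i$. Thus $\mathcal B_i(\pi_w|\pi')=\mathcal B_0(\pi_w|\pi')$.

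Let $\sigma=\sigma(D_0(I))$. We construct boxes $V=B_0\supseteq B_1\supseteq\dots\supseteq B_{N+1}$ with $\sigma[B_s]\ge\eta_s$.

- If no pair numbered $s$ involves $\pi_w$, put $B_s=B_{s-1}$.
- Otherwise, let the pair be $(\pi_w,\pi')$, and let $z$ be the sketch of $\sigma$ that it uses in the neutral view. Then $z[B_{s-1}]\ge\eta_{s-1}/2$. So $B_{s-1}$ contains a member $B_s$ of $\mathcal B_0(\pi_w|\pi')$, and $\sigma[B_s]\ge2\eta_s-\zeta\ge\eta_s$.

Put $B=B_{N+1}$. Every bidder of the market in $I\cap B$ accepts the same child through $\pi_w$ and $B$. Its digit satisfies $\sigma[B,\beta]\ge2\eta/g-\zeta=\eta/g$. Restricting $\mu(D_0(I))$ to the child shows that its value is at least
$$\frac\eta g\cdot\frac14\cdot\frac{\Phi_0}{20r}\ \ge\ \frac{\eta\,\Phi}{160rg}\ \ge\ \frac{\Phi}{g^2}.\qquad∎$$

**Posting prices.** Let $K=g^d$ be the least power of $g$ that is at least $\log_2(4m)$, so $K=O(\log m)$. Markets of depth $d$ are *leaves*. Starting at the root, each bidder follows the children he accepts, and so reaches at most one leaf.

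A bidder of a leaf $(U,J)$ *demands* $j\in J$ if he values some bundle in $U$ at $2^j$ or more. The next algorithm takes a set $\Pi_i$ of at most $\kappa$ *protected* items, supplied in Section 4.

> **Algorithm 2** The market offer to a bidder $i$ who reaches the leaf $(U,J)$
>
> 1. Let $j$ be the largest element of $J$ demanded by a bidder of $U-i$. Offer nothing unless $j$ exists and at least two bidders of $U-i$ demand it.
> 2. Scan the bidders $h<i$ of $U$ in order. Let $U_h$ be the items of $U$ not yet reserved when $h$ is reached. For every set $\Pi$ of at most $\kappa$ items, $h$ reserves his best bundle in $U_h\setminus\Pi$, provided its value is at least $2^j$.
> 3. Offer $i$ every bundle in $U_i\setminus\Pi_i$ at price $2^j$, where $U_i$ is the set of items left unreserved.

A bidder reserves at most $(t+1)^\kappa$ distinct bundles. To see this, start with $\Pi'=\emptyset$. While his best bundle avoiding $\Pi'$ meets $\Pi$, add a common item to $\Pi'$. This finds his best bundle avoiding $\Pi$ in a search tree of depth $\kappa$ and branching factor $t$.

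A bidder who is indifferent between a market offer and nothing takes the offer.

**Lemma 8.** *(i) Bundles bought from market offers are disjoint.*

*(ii) Suppose a leaf has value $\Phi\ge2\Lambda y_{\max}>0$, all its bidders reach it and choose from their market offers alone, and their protected sets lie in one set of at most $\kappa$ items. Then its bidders obtain welfare $\Omega(\Phi)$.*

*Proof.* (i) By Lemma 6, different leaves that are reached are disjoint. Suppose $i$ and $h$ have offers in the same leaf, with exponents $j_i$ and $j_h$. Two bidders demand $j_i$ and one of them is not $h$, so $j_h\ge j_i$. By symmetry the exponents are equal. The earlier bidder buys inside his reservation, which the later bidder's offer avoids.

(ii) Let $j$ be the largest demanded exponent. Smaller exponents contribute at most $m2^j/(2^K-1)\le2^j/3$ to $\Phi$. Hence $2^j\nu_j\ge\Phi/2$ and $\nu_j\ge\Lambda$. So at least three bidders demand $j$, and everyone uses this exponent.

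Run the scan through all bidders of the leaf. The reserving bidders together with the reserved items cover every edge of $H_j$. So at least $\nu_j/(1+t(t+1)^\kappa)\ge2\kappa$ bidders reserve something. Their best bundles for $\Pi=\emptyset$ are disjoint, so at most $\kappa$ of these meet a protected item. Every other reserving bidder buys a bundle worth at least $2^j$. ∎

## 4 A sale among the eight highest bidders

From now on $\Phi_i$, $P_i$ and $Q_i$ refer to the root, and $\Phi$ is the value of the root. Put
$$R=512^7,\qquad \Lambda^*=16R^2\Lambda K^2=O(\log^5(nm)).$$

Besides the markets, we hold a *sale* of at most one bundle. To break its ties, give bidder $i$ the *sale value* $v_i(S)+\epsilon_i$ for a bundle $S$, where $\epsilon_1\gg\epsilon_2\gg\dots>0$ are formal infinitesimals. Put $\bar y_i=y_i+\epsilon_i$. Only the real parts of prices are charged. An option that is best with the infinitesimals is also best without them.

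**Roles.** For a bidder $i$, let $W_i$ be the eight highest-ranked other bidders, with $\bar y$-values $a_1>\dots>a_8$. Let $T_i$ be the top seven of them, and put $E_i=T_i+i$ and $\theta_i=a_8$. Call $i$ *calm* if $a_1<Ra_8$. Using real parts, with $0/0=0$, define
$$\Psi_i=\begin{cases}a_8/(8R)&\text{if $i$ is calm},\\[2pt] a_1^2\big/\sum_{s=1}^8 512^{s-1}a_s&\text{otherwise.}\end{cases}$$
In both cases $a_1/(8R^2)\le\Psi_i\le a_1$. In the second case $\Psi_i\ge a_1/(2R)$.

Let $F_i$ be the distribution function of the bidder under $\sigma(D_i)$, or zero if $\Phi_i=0$. For a set $E'$ of eight bidders put
$$\psi_i(E')=16\sum_{h\in E'}F_i(h)\pmod 1.$$
Divide the circle into 56 equal arcs, labelled by the ordered pairs of distinct elements of $\{1,\dots,8\}$, and list $E'$ by index. The arc labelled $(p,q)$ assigns three *roles*: member $p$ is the *trader*, member $q$ is the *deputy*, and the first remaining member is the *default*.

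The *suspects* of $i$ are the members of $W_i$ that receive a role from some arc within distance $128\delta$ of $\psi_i(W_i)$.

**Access to the markets.** Let $B_i$ be the box of the child of the root that $i$ accepts, or $\emptyset$ if there is none. Bidder $i$ is *open* if all of the following hold.

- **(O1)** The arc containing $\psi_i(E_i)$ makes $i$ the trader of $E_i$. We call the deputy it names *$i$'s deputy*.
- **(O2)** Bidder $i$ accepts a child of the root, and it contains no member of $T_i$.
- **(O3)** $\Phi_i\ge\Lambda^*\Psi_i$.
- **(O4)** If $i$ is calm, his deputy is not one of his suspects.
- **(O5)** If $i$ is calm, his deputy has a bundle disjoint from $B_i$ with sale value above $\theta_i$.

Only open bidders receive market offers.

We now define the protected sets. Consider each frame of $P_i$-probability above $\delta$, each of its windows $I$, and each sketch $z$ of $Q_i(I)$-probability above $\delta$. Apply stage $N+1$ to $(z,z)$. The members of the resulting first families, together with $\emptyset$, are the *candidate boxes* of $i$.

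The set $\Pi_i$ contains, for each $h\in W_i$ and each candidate box, the items of $h$'s best bundle disjoint from that box, if there is one. There is one exception: if $i$ is calm, his deputy is left out. We have $|\Pi_i|\le\kappa$.

**The sale.** Let $E$ be the eight highest-ranked bidders and let $\theta$ be the ninth largest $\bar y$. Every $i\in E$ has $E_i=E$, $\theta_i=\theta$ and $D_i=[n]\setminus E$. So all members compute the same trader $l$, deputy $p$ and default $e$. The seven members other than $l$ are the *contenders*. By (O1), no contender is open. Put
$$Z=R\theta,\qquad Y=\max\Big\{Z,\ \max_{h\in E-l}\bar y_h\Big\},\qquad\rho=\max\{Z,\bar y_l/4\}.$$
The trader is calm exactly when every contender has $\bar y<Z$.

> **Algorithm 3**>
> 1. *Trader.* Offer $l$ every bundle at price $2Z$ if he is calm and open, and at price $4Y$ otherwise.
> 2. *Contest.* If no contender has $\bar y>\rho$, there is no winner. If only $p$ does, he wins. Otherwise the winner is the contender with the largest $\bar y$, after $\bar y_e$ is multiplied by $R$. Offer each contender every bundle at his threshold for winning, or at $\theta$ if that is larger.
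> 3. *Deputy.* Suppose that $\bar y_l<4Z$ and that every contender other than $p$ has $\bar y<Z$. Determine $l$'s choice on the assumption that $l$ is calm and satisfies (O5). If $l$ would not buy in Step 1, offer $p$ every bundle disjoint from $B_l$ at price $\theta$.
> 4. *Default.* Suppose that $\bar y_l<4Z$ and that every contender other than $e$ has $\bar y<Z$. If $p$ has no bundle disjoint from $B_l$ with sale value above $\theta$, offer $e$ every bundle at price $\theta$.
>
> A bidder outside $E$ receives the sale offers that he would receive if he raised his bid into $E$.

Each bidder takes a best option among his market and sale offers. This completes the mechanism.

**Lemma 9.** *Each bidder's menu is independent of his own bid, and only members of $E$ buy in the sale.*

*Proof.* Market offers, openness and protected sets are defined from the other bids. Provided that $i\in E$, his bid does not affect $E$, $\theta$ or the roles.

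The trader's price depends only on other bids. A contender's bid does not affect $\rho$, and winning the contest is monotone in his $\bar y$, so Step 2 has the required thresholds.

For Steps 3 and 4, note that the contenders are the seven highest-ranked bidders other than $l$. They are therefore absent from every set $D_l(I)$ at the root, and these sets do not depend on their bids. So $B_l$, $\Phi_l$, $l$'s candidate boxes and suspects, and conditions (O1) and (O2) do not depend on the contenders' bids. This settles Step 4.

When (O2) holds, the later markets on $l$'s path contain no contender. When $l$ is calm, $\Psi_l$ depends only on $\theta$, and $\Pi_l$ ignores $p$. The choice computed in Step 3 is thus independent of $v_p$.

Finally, every sale price offered to a bidder $i\notin E$ is at least $\theta_i>\bar y_i$. ∎

**Lemma 10.** *The allocation is feasible.*

*Proof.* We first show that the sale has at most one buyer.

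If $l$ buys at $4Y$, then $\bar y_l>4Z$ and $\rho$ exceeds every contender's $\bar y$, so nobody else buys. If $l$ buys at $2Z$, he is calm and satisfies (O5). Then the contest has no winner, and Steps 3 and 4 make no offer.

The contest has at most one winner. A purchase in Step 3 rules out an offer in Step 4. If a contender has an offer in either of these steps, all other contenders are below $Z=\rho$, so only he can win the contest.

By Lemma 8(i), it remains to show that the bundle sold avoids every market purchase.

Suppose that $l$ buys in a market. A bundle sold in Step 3 avoids $B_l$. Any other bundle sold is its buyer's best bundle, and so lies in $\Pi_l$, unless $l$ is calm and the buyer is $p$. But $p$ cannot win the contest when $l$ is calm.

Now suppose that $i\notin E$ is open. Then $W_i=E$, and (O2) and (O3) give $\Phi\ge2\Lambda y_{\max}>0$. So the root is rich in every view.

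If $B_l\neq\emptyset$, the frame and sketch that produce it have probabilities above $2\delta$ in $l$'s view. By Lemma 5, $B_l$ is a candidate box of $i$. So the bundle sold lies in $\Pi_i$, unless $i$ is calm and the buyer is $i$'s deputy.

If $i$ is calm, all $\bar y$-values in $E$ are within a factor $R$. Only $p$ or $e$ can then win the contest, so the buyer is $l$, $p$ or $e$. By Lemma 5, $\psi_i(E)$ is within $128\delta$ of $\psi_l(E)$, so all three are suspects of $i$. By (O4), none of them is $i$'s deputy. ∎

**Approximation guarantee.** All bidders outside $E$ have the same value of $\Psi_i$. Call it $\Psi^*$.

**Lemma 11.** *If $y_{\max}>0$ and $\Phi\ge2\Lambda^*\Psi^*$, the welfare is $\Omega(\Phi/K^2)$.*

*Proof.* The hypothesis gives $\Phi\ge2\Lambda K^2y_{\max}$. Every $i\notin E$ satisfies (O3), since $\Phi_i\ge\Phi/2$. These bidders share the same set $T_i=T$.

All their suspects come from arcs within $256\delta$ of $\psi_0(E)$. There are at most two such arcs, and so at most six suspects in total. Fix $h\in T$ who is not among them.

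The numbers $F_0(h')$, for $h'\in T$, cut $[0,1]$ into at most eight intervals. Take one of length at least $1/8$. For all $i\notin E$ with $F_0(i)$ in its interior, the positions of $i$ and $h$ in $T+i$ are the same.

As $F_0(i)$ crosses this interval, $\psi_0(T+i)$ goes around the circle at least twice. So on some subinterval of length $1/(16\cdot56)=1/896$, its arc names $i$ as trader and $h$ as deputy. Remove $8\delta$ from each end of the subinterval. In the interior of what remains, the same holds for $\psi_i(T+i)$.

What remains contains at least $r/896-16\delta r-2\ge t+12$ of the ranges $((w-1)/r,w/r)$. Apply Lemma 7, and consider the corresponding windows. Discard

- at most three that have no child as in that lemma,
- at most eight that contain a member of $E$, and
- at most $t$ whose child meets $h$'s best bundle (the children are disjoint).

At least one child remains, and all its bidders satisfy (O1)–(O5).

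This child has value at least $\Phi/g^2$. Applying Lemma 7 repeatedly inside it gives a leaf of value at least $\Phi/K^2\ge2\Lambda y_{\max}$ that all its bidders reach. None of them buys in the sale.

By Lemma 5, every frame and sketch used for their candidate boxes is an output in the neutral view. So they have at most $1+r\ell_1\ell_2/\eta$ candidate boxes between them, and their protected sets have a union of size at most $\kappa$. Lemma 8(ii) completes the proof. ∎

**Lemma 12.** *If $\Phi<2\Lambda^*\Psi^*$, some bidder receives value at least $y_{\max}/(8R^2)$.*

*Proof.* We distinguish three cases.

*The contest has a winner $h$.* Some contender has $\bar y>\bar y_l/4$, so $\bar y_h\ge y_{\max}/(4R)$. The winner has no market offer. If he buys in Step 2, he receives $y_h$. If he prefers an offer from Step 3 or 4, then $\rho=Z$ and his contest price is $Z$. In that case his sale value is at least $\max\{\theta,\bar y_h-Z\}\ge\bar y_h/(2R)$.

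*There is no winner and $\bar y_l<4Z$.* Then $l$ is calm and $y_{\max}\le4R\theta$. If (O5) fails for $l$, then $e$ buys in Step 4. Otherwise Step 3 computes $l$'s actual choice, so either $l$ or $p$ buys in the sale. In each case the price is at least $\theta$.

*There is no winner and $\bar y_l>4Z$.* Then $\bar y_l>4Y$, so $y_l=y_{\max}$. If $l$ is not open, he buys his best bundle. If $\bar y_l$ is at least twice his price in Step 1, his utility, and hence his value, is at least $y_{\max}/2$ whatever he chooses.

The only remaining possibility is that $l$ is open, $l$ is not calm, and $y_l\le8a_1$. Here $a_1,\dots,a_8$ are the real parts of the values in $W_l$. We claim that this forces $\Psi^*\le\Psi_l/4$.

Bidders outside $E$ see the values $y_l,a_1,\dots,a_7$. If they are calm, then
$$\Psi^*=\frac{a_7}{8R}\le\frac{\Psi_l}4.$$
Suppose they are not. Since $l$ is not calm, we have $512^7a_8\le a_1$, and therefore
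$$\Psi^*\ \le\ \frac{64a_1^2}{512\sum_{s\le7}512^{s-1}a_s}\ \le\ \frac{128a_1^2}{512\sum_{s\le8}512^{s-1}a_s}\ =\ \frac{\Psi_l}4.$$
This proves the claim. Condition (O3) for $l$ now gives $\Phi\ge\Phi_l\ge4\Lambda^*\Psi^*$, contrary to the hypothesis. ∎

*Proof of Theorem 1.* Lemmas 9 and 10 give truthfulness and feasibility. All prices are nonnegative, and every bidder may decline.

We may assume $y_{\max}>0$. If $\Phi\ge2\Lambda^*\Psi^*$, Lemma 11 gives welfare $\Omega(\mathrm{OPT}/\log^2m)$. Otherwise $\mathrm{OPT}\le\Phi<2\Lambda^*y_{\max}$, and Lemma 12 gives welfare at least $\mathrm{OPT}/(16R^2\Lambda^*)$.

Each bidder's path visits $O(\log\log(4m))$ markets. In each, his view needs a constant number of applications of Lemmas 1, 3 and 4. The number of relevant exponents $j$ is at most the bit length of the largest bid. Algorithms 2 and 3 also run in polynomial time. ∎

## 5 Application: Items with multiple copies

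Suppose now that item $a$ has supply $b_a\ge1$, and that each bidder wins one copy each of at most $t$ items. Allocation is then an instance of the bipartite hypergraph $b$-matching problem of [17].

**Corollary 1.** *For every fixed $t$, integer values and arbitrary supplies, there is a deterministic truthful polynomial-time $O(\log^5(nm))$-approximation.*

*Proof.* We may assume $b_a\le n$. Treat the copies as separate items, of which there are at most $nm$. A set of copies of distinct items inherits the value of the underlying bundle, and every other set has value zero. Apply Theorem 1. A worthless bundle is only ever allocated at price zero, and can be discarded. ∎
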